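\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newcommand{\Con}{\texttt{Con}}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Low}{\mathsf{Low}}
\newcommand{\OneShot}{\textsc{OneShot}}
\newcommand{\Ramp}{\textsc{Ramp}}
\newcommand{\Drain}{\textsc{Drain}}
\newcommand{\Wave}{\textsc{Wave}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Dynamic Wakeup When Collisions Take Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A collision on a shared channel can last much longer than an empty slot. Biswas and Young charge each collision a cost $C$, tallied apart from the execution, and solve dynamic wakeup at a total cost close to $\sqrt C$ when $C$ is large. We study elapsed time instead. A collision occupies the channel for $C$ slots, nobody detects it, and local clocks and activations continue.

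For anonymous packets that know $C$ and a bound $n$ on their number, we determine the optimal expected latency up to a constant factor, for all $n,C\ge2$ and over all randomized algorithms. It is $\Theta(\sqrt{C\log n})$ for $n\le\sqrt C$. It is $\Theta((Cn)^{1/3})$ for $C^{1/2+\epsilon}\le n\le C^2$ and fixed $\epsilon>0$, and $\Theta(C\log^2n/\log^2C)$ for $n\ge C^2$. Thus the square-root law fails for a single wakeup, although a global clock restores it.

The law also holds without a clock once costs are amortized. If $C\ge\max\{256,16\ln^2n\}$, then all $n$ adversarially activated packets can be delivered in $O(n\sqrt C)$ expected busy slots without knowledge of $n$, which is optimal. A multi-hop network of unknown diameter $D$ can be woken in expected time $O((D\sqrt C+C)\log^5n)$, given $n$ and using messages of $O(\log(nC))$ bits. This is optimal up to logarithmic factors when $D\ge2$ and $n>\max\{C^2,2D\}$.
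\end{abstract}

\section{Introduction}

In the \defn{dynamic wakeup} problem, an adversary activates packets at times of its choosing, and the packets must get one transmission through a shared channel. They have no common clock. Simultaneous transmissions collide, and a packet cannot tell a collision from silence.

Classically a collision wastes one slot. Biswas and Young~\cite{BY} point out that it may waste far more, and they assign it a cost $C$. Their algorithm, \textsc{Lowball}, starts from a tiny sending probability and raises it slowly. When $C$ exceeds a polylogarithmic threshold in the number of packets, its expected latency is $O(C^{1/2+\epsilon}\ln C)$ and its expected collision cost is $O(\sqrt C)$. This suggests that a system can wake up in much less time than one collision takes.

In their model, however, the charges are added up on the side and no slots pass during a collision. Latency plus collision cost is therefore the elapsed time of a system whose clocks all stop while a collision lasts. A device that cannot sense the collision cannot stop its clock for it. We ask: {\it How long does wakeup take when undetected collisions consume real time, and does the square-root law survive?}

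\head{Why Running Clocks Matter.} A low initial probability helps because the channel hears contention rise gradually, so the first transmission is nearly always alone. A channel recovering from a collision does not hear the rise. Packets activated in the meantime complete it unheard, and collide as soon as the channel reopens. One unlucky collision can thus start a long chain, in which each collision shelters the packets that cause the next.

We quantify this effect up to constant factors. We then show that it does not recur for every packet delivered or every hop crossed.

\subsection{Model and Notation}

There are at most $n\ge2$ packets. They have no identifiers, use independent private coins, and have local clocks that start at activation. They know the integer $C\ge2$. They also know $n$, except in Theorem~\ref{thm:drain}.

\head{Communication.} Each slot is \defn{open} or \defn{blocked}. An open slot with exactly one transmitter is a \defn{success}. An open slot with two or more is a \defn{collision}, and the next $C-1$ slots are blocked. All other slots are open. Transmissions in blocked slots are lost and have no effect. A slot without transmitters is \defn{empty}. Setting $C=1$ would give the classical channel.

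\head{No Collision Detection.} Active packets hear every success. All other slots look alike to them.

\head{Adversarial Activations.} An \defn{adaptive} adversary selects the activations of a slot after seeing all earlier transmissions and outcomes. An \defn{oblivious} adversary fixes them beforehand.

\head{Metrics.} The first activation occurs in slot $1$. The \defn{latency} is the index of the first success, so blocked slots count. In \defn{contention resolution}, each packet leaves when it succeeds, and we count \defn{busy} slots, in which at least one packet is present.

\head{Networks.} A network is an unknown, strongly connected directed graph with at most $n$ anonymous nodes and diameter $D$. The rules above apply separately at each listening node, with its in-neighbors as the possible transmitters. A sleeping node only listens. It wakes when it receives a message, or when the adversary activates it, in which case it is a \defn{source}. Latency is the time until all nodes are awake.

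\head{Notation.} We write $\lg$ and $\ln$ for binary and natural logarithms. Put $R=\sqrt{C\lg n}$ and $\kappa=\lg n/\lg C$, and define:
$$
\Lambda=\Lambda(n,C)=
\begin{cases}
\sqrt{C\lg n} & \text{if } n\le R,\\[3pt]
\left(\dfrac{Cn\lg n}{\lg(2n/R)}\right)^{1/3} & \text{if } R<n\le C^2,\\[9pt]
C\lg^2 n/\lg^2 C & \text{if } n>C^2.
\end{cases}
$$
The hidden constants in our theorems are absolute.

\subsection{Our Results}

\noindent{\bf Upper Bounds.} The first three theorems hold against an adaptive adversary.

\begin{theorem}\label{thm:upper}
For all $n,C\ge2$, dynamic wakeup can be solved with expected latency $O(\Lambda(n,C))$. With a global clock, it can be solved with expected latency $O(\sqrt{C\log n}+\log n)$.
\end{theorem}

\begin{theorem}\label{thm:drain}
Let $C\ge\max\{256,16\ln^2n\}$. The algorithm \Drain, which is given only $C$, delivers all packets in $O(n\sqrt C)$ expected busy slots.
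\end{theorem}

\begin{theorem}\label{thm:wave}
For all $n,C\ge2$ there is an algorithm, \Wave, that wakes every network with expected latency $O(D\sqrt C\log^4n+C\log^5n)$. It is not given $D$, and its messages have $O(\log(nC))$ bits.
\end{theorem}

\noindent{\bf Lower Bounds.} The first bound of Theorem~\ref{thm:upper} is optimal for every choice of parameters.

\begin{theorem}\label{thm:lower}
For all $n,C\ge2$, every randomized algorithm for dynamic wakeup has expected latency $\Omega(\Lambda(n,C))$ against some oblivious adversary.
\end{theorem}

For $n=C^\alpha$ with $\alpha>0$ fixed, the optimal latency is therefore:
$$
\Theta(\sqrt{C\log C})\ \text{ if }\alpha\le\tfrac12,\qquad
\Theta(C^{(1+\alpha)/3})\ \text{ if }\tfrac12<\alpha\le2,\qquad
\Theta(C)\ \text{ if }\alpha\ge2.
$$
The case $n=C^2$ lies well inside the large-$C$ regime of~\cite{BY}, yet no algorithm takes $o(C)$ expected time there. This does not contradict their theorem, which concerns a different accounting. In the same case, a global clock saves a factor $\Omega(\sqrt{C/\log C})$, which is polynomial in $n$.

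Call a network algorithm \defn{age-driven} if each node draws its set of transmission ages from one fixed distribution, regardless of how it woke and of what it hears. This class includes the age-based algorithms of~\cite{BY}.

\begin{theorem}\label{thm:lower2}
Let $n,C,D\ge2$.
\begin{enumerate}[leftmargin=15pt]
\item Every contention-resolution algorithm uses $\Omega(n\sqrt C)$ expected busy slots against some adaptive adversary.
\item If $n>\max\{C^2,2D\}$, every algorithm has expected latency $\Omega(D\sqrt C+C)$ on some undirected network of diameter at most $D$.
\item If $n\ge(CD)^{K_1}$, for a suitable constant $K_1$, every age-driven algorithm has expected latency $\Omega(DC\lg^2n/\lg^2C)$ on some undirected network of diameter at most $D$.
\end{enumerate}
\end{theorem}

So Theorem~\ref{thm:drain} is tight, and Theorem~\ref{thm:wave} is tight up to logarithmic factors in the range of part~2. Part~3 shows that, in networks, restricting to age-driven algorithms can cost a polynomial factor.

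\section{Related Work}

G\k{a}sieniec, Pelc and Peleg~\cite{GPP} introduced wakeup with local clocks. For known $n$, Jurdzi\'nski and Stachowiak used increasing sending probabilities to obtain polylogarithmic latency~\cite{JS05}. They later proved that the optimal expected latency on the classical channel is $\Theta(\log^2n)$~\cite{JS15}, a logarithmic factor more than with simultaneous starts. Our third regime extends that bound to every collision length. The idea of prolonging a failure by a flood of activations comes from their work.

Collision costs were studied for static wakeup in~\cite{BYstatic} and for dynamic wakeup in~\cite{BY}. The lower bound in the latter covers age-based algorithms, and is a factor $O(C^\epsilon\ln C)$ from the upper bound. \textsc{Lowball} is not given $n$, but its large-$C$ condition amounts to the promise $n\le2^{O(C^\epsilon)}$, and our algorithms can be run with that bound. Biswas, Chakraborty and Young~\cite{BCY} solve contention resolution at cost $\tilde O(n\sqrt C)$, for simultaneous activations and with collision detection. These papers all charge collisions separately. Receivers that lock onto the earliest arrival, and fail on near-ties, appear in the literature on delay capture~\cite{DG}.

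On the classical channel, Chang, Jin and Pettie~\cite{CJP} obtain constant throughput by multiplicative updates with collision detection. Bender et al.~\cite{BKKP} obtain it without collision detection, by synchronizing on successes. \Drain{} uses both ideas. In classical radio networks, broadcast takes $O(D\log n+\log^2n)$ time~\cite{BGI} and wakeup takes $O(D\log^2n)$ expected time~\cite{CGK}. Chaining single-hop instances to prove a lower bound is standard~\cite{KM}.

Exponentially weighted timers are a known way to make the earliest sender unique~\cite{NB,TJB}, and our proof of this property follows the isolation lemma~\cite{MVV}. Miller, Peng and Xu~\cite{MPX} showed that exponential shifts leave few competing sources near any node. Their clustering has been used in radio networks with a global clock~\cite{HW,CD}. Sharing a channel by schedules that tolerate arbitrary offsets goes back to Massey and Mathys~\cite{MM}.

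\section{Algorithm Specification}

For an integer $w\ge1$, a \defn{lowball delay} $X\sim\Low(n,w)$ takes values in $\{1,\dots,w\}$, with:
$$
\Pr(X\le j)=\frac{(n+1)^{j/w}-1}{n}\qquad(0\le j\le w).
$$

\head{\OneShot, for wakeup when $n\le C^2$.} Let $w=\max\{2,\lceil\Lambda\rceil\}$ and $\theta=1+\frac18\ln(2+n/w)$. A packet first stays silent for $X\sim\Low(n,w)$ slots. It is then \defn{eager}, and sends with probability $1/w$ per slot until it has sent once. From then on it is \defn{stale}, and sends with probability $q=\min\{1/w,\theta/n\}$ per slot.

\head{\Ramp, for wakeup when $n>C^2$.} If necessary, first raise the parameter $C$ to $256$, and then $n$ to $C^2$. This changes $C\kappa^2$ by a constant factor, and the analysis uses $C$ only as an upper bound on the collision length. Let $J=\lceil16\kappa\rceil$ and $\beta=(\ln C)/(16CJ)$. Let $G$ be the largest $j$ with $n^{-2}e^{\beta(j-1)}\le C^{-1/4}$. In its $j$-th slot, a packet sends with probability $n^{-2}e^{\beta(j-1)}$ if $j\le G$, and with probability $1/n$ otherwise.

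\head{\Drain, for contention resolution.} Let $w=\sqrt C$ and $p_{\min}=e^{-w/4}/w$. A packet is a \defn{newcomer} until it hears a success, and a \defn{veteran} afterwards. It stores a value $p$, initially $1/w$. Its timer $\tau$ equals $1$ in its first slot and in the slot after each success, and otherwise increases by one per slot.
\begin{itemize}[leftmargin=15pt]
\item While $\tau\le C$, it sends with probability $p$. After a success it sets $p\leftarrow\max\{p/2,p_{\min}\}$. After any other slot it sets $p\leftarrow\min\{e^{1/w}p,1/w\}$.
\item While $\tau>C$, a newcomer sends with probability $\max\{16/\tau,p_{\min}\}$. A veteran repeats a cycle of $3C$ slots, in which it sends only in slot $2C+X$, for a fresh $X\sim\Low(\lfloor e^{w/4}\rfloor,C)$. After a success, either kind of packet sets $p\leftarrow p_{\min}$.
\end{itemize}

\head{\Wave, for networks.} Set:
$$
\ell=\lceil\lg(n+1)\rceil,\quad h=\lceil\sqrt C\rceil,\quad Q=160\ell^2,\quad K=192\ell,\quad F=QK(C+16h^2\ell),\quad W=3F\ell.
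$$
A source $s$ activated in slot $t$ launches a \defn{wave} in slot $T_s=t+X$, where $X\sim\Low(n,W)$. Nodes woken by messages launch nothing. The source also picks a uniformly random entry from a fixed table of $n^4$ \defn{patterns} in $\{1,\dots,K\}^Q$, supplied by Lemma~\ref{lem:table}.

A wave runs in \defn{strides} $0,1,\dots$ of $F$ slots. A stride has $Q$ groups of $K$ frames, and a frame has $C+16h^2\ell$ slots. In each group, the wave runs a \defn{trial} in the frame named by its pattern, and is otherwise silent. Messages carry the table index and the current position within the stride. The \defn{core} $A_i$ consists of the source and all nodes that received a message of the wave before stride $i$.

A trial consists of $C$ silent slots followed by $h$ phases of $16h\ell$ slots. Core nodes speak in phase $1$. Any other node that first receives a message of this trial in phase $a<h$ speaks in phase $a+1$. To \defn{speak} is to transmit once, at a fresh delay drawn from $\Low(n,16h\ell)$.

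A node serves every wave it has heard, choosing arbitrarily if two need the same slot. After being awake for $W+nF$ slots, it abandons all waves and sends a dummy message with probability $1/n$ per slot.

\subsection{Context and Overview}

\noindent{\bf The Cube Root.} Ignore logarithms, and suppose that a lone packet sends within $w<C$ slots. Two packets activated together then collide with probability about $1/w$. Roughly $w$ further packets suffice to renew the collision when the channel reopens, so $n$ packets sustain it for $Cn/w$ slots. Balancing $w$ against $(1/w)(C+Cn/w)$ gives $\sqrt C+(Cn)^{1/3}$. \OneShot{} attains this because each packet is eager only once.

\head{Large Populations.} When $n$ is far above $C^2$, a chain is so expensive that its probability must be polynomially small in $n$. One attempt takes $C$ slots and fails with probability $C^{-\Theta(1)}$, so about $\kappa$ attempts are needed. They must all occur while contention crosses a range of ratio $C^{\Theta(1)}$, and there are about $\kappa$ such ranges.

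\head{Amortization.} \Drain{} accepts long chains, since each link costs the adversary about $\sqrt C$ new packets. \Wave{} uses a long lowball delay once, at the source, and then advances at a fixed speed. At every destination, the earliest wave thus has only $O(\log n)$ close rivals, and the patterns keep those rivals out of half its trials.

\section{Upper-Bound Analysis}

\subsection{Preliminaries and Helper Lemmas}

We may take the adversary to be deterministic. The \defn{contention} $\Con(t)$ is the sum of the sending probabilities in slot $t$, given the history and that slot's activations. We often count events by summing their conditional probabilities. For example, if each slot of some kind is a success with conditional probability at least $r$, then at most $1/r$ such slots occur in expectation, up to and including the first success.

\begin{lemma}\label{lem:slot}
Let $Z$ count independent transmissions whose probabilities sum to $\lambda$. Then $\Pr(Z=0)\le e^{-\lambda}$ and $\Pr(Z\ge2)\le\lambda\Pr(Z\ge1)$. If each probability is at most $1/2$, then $\Pr(Z=1)\ge\lambda e^{-2\lambda}$.
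\end{lemma}
\begin{proof}
The first and third claims follow from $1-p\le e^{-p}$ and, for $p\le1/2$, from $1-p\ge e^{-2p}$. For the second, order the packets and condition on the first one that transmits. Some later packet transmits with probability at most $\lambda$. \qed
\end{proof}

\begin{lemma}\label{lem:low}
Consider at most $n$ values $a_i+X_i$, where the $a_i$ are integers and each $X_i\sim\Low(n,w)$ is drawn afresh.
\begin{enumerate}[label=(\alph*),leftmargin=20pt]
\item If the $a_i$ are fixed, the minimum is attained more than once with probability at most $4\ln(n+1)/w$.
\item Suppose instead that the values are generated in sequence, with $a_i$ depending on the past. Fix integers $a$ and $U\ge1$ with $w\ge U\lg(n+1)$. The probability that no value is below $a$ and at least $k$ lie in $[a,a+U)$ is at most $e2^{-k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For all integers $j$ and $U\ge0$, the definition gives:
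\begin{equation}\label{eq:low}
\Pr(X\le j+U)+\tfrac1n\le(n+1)^{U/w}\left(\Pr(X\le j)+\tfrac1n\right).
\end{equation}

(a) We may assume $w\ge\ln(n+1)$, so $\delta=(n+1)^{1/w}-1\le2\ln(n+1)/w$. Let $M_i$ be the minimum of the values other than the $i$-th. Conditioning on $M_i$ and applying~\eqref{eq:low} with $U=1$ gives:
$$
\Pr(a_i+X_i=M_i)\le\delta\left(\Pr(a_i+X_i<M_i)+1/n\right).
$$
The events on the right are disjoint, so the sum over $i$ is at most $2\delta$.

(b) Give a value weight $0$ if it is below $a$, weight $2$ if it lies in $[a,a+U)$, and weight $1$ otherwise. By~\eqref{eq:low}, the conditional probability of weight $2$ exceeds that of weight $0$ by at most $1/n$. The product of the weights thus has expectation at most $(1+1/n)^n\le e$. Apply Markov's inequality. \qed
\end{proof}

Define the increasing function $g(y)=1+y/\lg(2+y)$ for $y\ge0$.

\begin{lemma}\label{lem:balance}
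If $n\le C^2$, then $\Lambda^2=\Theta(R^2g(n/\Lambda))$ and $\Lambda=O(C)$.
\end{lemma}
\begin{proof}
Both claims are immediate if $n\le R$, since $R^2\le2C\lg C$. Otherwise let $x=n/R>1$. Then $\Lambda=R(x/\lg 2x)^{1/3}$ and $n/\Lambda=x^{2/3}(\lg2x)^{1/3}$. Hence $g(n/\Lambda)=\Theta((x/\lg2x)^{2/3})$, which proves the first claim. If $n\le C$, then $\Lambda^3\le C^2\lg C$. If $n>C$, then $x\ge\sqrt{n/\lg n}$, so $\Lambda^3=O(Cn)=O(C^3)$. \qed
\end{proof}

\begin{lemma}\label{lem:net}
Suppose every packet or node behaves arbitrarily for its first $G\ge C$ slots, and then sends with probability $1/n$ per slot. From any history, wakeup finishes in $O(nG+n^2C)$ further slots in expectation.
\end{lemma}
\begin{proof}
Cut time into windows of $C$ slots. For each window, choose a sleeping node with an awake in-neighbor, and consider its first open slot in the window. On a single channel, consider the first open slot of the channel. At most $n(G/C+2)$ windows meet somebody's first $G$ slots. If the chosen slot is outside all those periods, it is a success with probability at least $\frac1n(1-\frac1n)^{n-1}\ge1/(en)$. At most $n$ such successes are needed. \qed
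\end{proof}

\subsection{Latency Analysis}

\begin{lemma}\label{lem:oneshot}
If $n\le C^2$, \OneShot{} has expected latency $O(\Lambda)$.
\end{lemma}
\begin{proof}
The first transmission occurs within $2w$ slots in expectation. Until then the adversary sees only silence, so its activation times are fixed. Condition on the length of each packet's eager period. By Lemma~\ref{lem:low}(a), the first nonempty slot is a collision with probability $O(\lg n/w)$.

Suppose that it is, and put $y=n/w$. We show that $O(Cg(y))$ slots remain in expectation. From now on, include each active packet's lowball delay in the history. Call an open slot \emph{light} if its contention is at most $2\theta$, and \emph{heavy} otherwise. Note that $e^{4\theta}=e^4\sqrt{2+y}$ and $y/\theta$ are both $O(g(y))$.

By Lemma~\ref{lem:slot}, a light slot is at most $e^{4\theta}$ times as likely to be a collision as a success. So light slots contribute at most $e^{4\theta}$ collisions in expectation. A stale packet is always present, so a light slot has contention in $[q,2\theta]$, and is a success with probability at least $\min\{q/e,e^{-4\theta}\}$. The expected number of light slots is thus $O(w+n/\theta+e^{4\theta})=O(wg(y))$.

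Stale packets contribute at most $\theta$ to contention, so a heavy slot has more than $\theta w$ eager packets. Each packet's remaining eager period has expected length at most $w$. Collisions are at least $C$ slots apart, so the packet is eager in at most $1+w/C=O(1)$ of them in expectation. The expected number of heavy collisions is therefore $O(n/(\theta w))=O(g(y))$. A heavy slot is nonempty with probability above $1/2$, so the expected number of heavy slots is also $O(g(y))$.

Each collision blocks fewer than $C$ slots, and $w=O(C)$. This gives the bound on the remaining time. By Lemma~\ref{lem:balance}, the expected latency is $2w+O(R^2g(n/w)/w)=O(\Lambda)$. \qed
\end{proof}

\begin{lemma}\label{lem:ramp}
If $n>C^2$, \Ramp{} has expected latency $O(C\kappa^2)$.
\end{lemma}
\begin{proof}
We have $C\le G=O(\ln n/\beta)=O(C\kappa^2)$. By Lemma~\ref{lem:net}, it suffices to show that slots $1,\dots,G$ all fail with probability at most $n^{-2}$.

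Contention does not decrease during these slots. It starts at no more than $1/n$, and the first packet alone brings it to $C^{-1/2}$ by slot $G$. Let $t_0>1$ be the first slot with $\Con(t_0)\ge C^{-1/2}$. Over $2CJ$ slots, a packet's probability grows by a factor of at most $C^{1/8}$. Applied to the first packet, this shows that $t_0+2CJ-1\le G$. It also shows that, for $t_0\le t<t_0+2CJ$:
$$
C^{-1/2}\le\Con(t)\le C^{1/8}\left(\Con(t_0-1)+1/n\right)\le2C^{-3/8}\le C^{-1/4}.
$$

Split this interval into $J$ windows of $2C$ slots. Each window has an open slot in its first half. The $C$ slots starting there are all empty with probability at most $e^{-\sqrt C}$. Otherwise the first nonempty one is open, and by Lemma~\ref{lem:slot} it is a collision with probability at most $C^{-1/4}$. Whatever the past, a window thus fails with probability at most $2C^{-1/4}\le C^{-1/8}$. All $J$ fail with probability at most $C^{-J/8}\le n^{-2}$. \qed
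\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Lemmas~\ref{lem:oneshot} and~\ref{lem:ramp} prove the first claim.

With a global clock, let $w=\lceil R+8\ln(n+1)\rceil$. For a real period $P$, let sweep $i$ consist of the slots in $[iP,iP+w)$. Each packet active at the start of a sweep sends once in it, at a delay from $\Low(n,w)$. A sweep with participants that starts on an open channel fails with probability at most $\pi=4\ln(n+1)/w\le1/2$.

If $C<2w$, take $P=3w$. Then every sweep starts on an open channel. Otherwise take $P=C/(j+\frac12)$, for the largest integer $j\ge0$ that gives $P\ge4w$. Then $P<12w$. Since $C$ is an odd multiple of $P/2$, a collision during a sweep makes the channel reopen between two sweeps.

In both cases, a failed sweep is followed within $C+O(w)$ slots by one that starts on an open channel. The expected latency is $O(w+\pi(C+w))=O(w)$. \qed
\end{proof}

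\subsection{Contention-Resolution Analysis}

Here $w=\sqrt C\ge16$ and $n\le e^{w/4}$, so $np_{\min}\le1/w$. Cut the busy slots after each success, obtaining at most $n$ \defn{epochs}. The newcomers of an epoch are the packets activated during it, and all its veterans have equal timers.

The \defn{opening} of an epoch runs through its first nonempty slot or its $C$-th slot, whichever is earlier. The epoch \defn{fails} if the opening does not end in a success, and the rest of it is then its \defn{recovery}. Let $B$ be the number of failed epochs.

\begin{lemma}\label{lem:fail}
$\E[B]\le12n/w$.
\end{lemma}
\begin{proof}
After $\lceil C/4\rceil$ empty slots of an opening, every packet has $p=1/w$. So an opening is entirely empty with probability at most $(1-1/w)^{C/2}\le2/w$.

Let $\lambda_i$ be the contention in the last slot of the $i$-th opening. By Lemma~\ref{lem:slot}, the expected number of openings that end in a collision is at most $S=\E[\sum_i\lambda_i]$, which is finite. Let $a_i$ be the number of newcomers of epoch $i$, and $v_i$ the contention of its veterans in its first slot. Let $H_i$ be the total contention of the empty slots of its opening. The update rule gives:
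$$
\lambda_i\le v_i+a_i/w+2H_i/w.
$$
A slot of contention $\lambda$ satisfies $\lambda\Pr(\text{empty})\le\lambda e^{-\lambda}\le1-e^{-\lambda}\le\Pr(\text{nonempty})$. An opening has at most one nonempty slot, so $\E[H_i]\le1$.

If epoch $i$ does not fail, then $v_{i+1}\le\lambda_i/2+1/w$. If it fails, it lasts more than $C$ slots, so all its veterans reset to $p_{\min}$ and $v_{i+1}\le(a_i+1)/w$. Also $v_1=0$ and $\sum_ia_i\le n$. Summing gives $S\le S/2+5n/w$, so $S\le10n/w$. \qed
\end{proof}

\begin{lemma}\label{lem:opening}
The openings have expected total length $O(nw+C\,\E[B])$.
\end{lemma}
\begin{proof}
Let $\Phi\in[0,C/4]$ be the maximum of $w\ln(1/(wp))$ over the packets present, or $0$ if there are none. Activations do not increase $\Phi$. A success in an opening increases it by at most $w\ln2$, and a recovery by at most $C/4$.

An empty opening slot with $\Phi\ge1$ lowers $\Phi$ by one, so there are at most $nw+CB/4$ such slots. An opening slot with $\Phi<1$ is nonempty with probability at least $1/(2w)$, so an epoch has at most $2w$ of them in expectation. At most $n$ opening slots are nonempty. \qed
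\end{proof}

\begin{lemma}\label{lem:recovery}
Condition on a history in which an epoch has just failed, and let $a$ be its eventual number of newcomers. Its recovery has expected length $O(C+w\,\E[a])$.
\end{lemma}
\begin{proof}
Divide the slots after the $C$-th of the epoch into cycles $j=1,2,\dots$ of length $3C$. These coincide with the veterans' cycles. Call a cycle \emph{heavy} if the newcomers' contention exceeds $1/2$ in some slot of it that the epoch reaches. Call it \emph{early} if no newcomer was activated before it began. Call it \emph{light} if it is neither and contains no success. Every cycle except the last has at least one of these types.

\emph{Early cycles.} By Lemma~\ref{lem:low}(a), the veterans' smallest delay is unique with probability at least $1/2$. In that case the cycle contains a success or an activation. So there are at most two early cycles in expectation.

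\emph{Heavy cycles.} Newcomers with probability $p_{\min}$ contribute at most $1/4$ in total, so the others contribute more than $1/4$ in some slot of a heavy cycle. A newcomer's probability is at most $1/w$ in its first two cycles. In its $(i+2)$-th cycle, it is at most $\max\{16/(3Ci),p_{\min}\}$, which exceeds $p_{\min}$ only if $i\le e^{w/4}$. The number $H$ of heavy cycles thus satisfies:
$$
H\le4a\left(\frac2w+\frac{16}{3C}\left(1+\frac w4\right)\right)=O(a/w).
$$

\emph{Light cycles.} We claim that:
\begin{equation}\label{eq:light}
\Pr(\text{the epoch ends in cycle }j)\ge\frac2{j+4}\Pr(\text{cycle $j$ is reached and is light}).
\end{equation}
Suppose cycle $j$ is reached and is not early, and condition on the history before its first open slot. Veterans are silent in the $C$ slots that start there. As long as these slots stay empty, their contentions are determined. Let $I$ be the longest prefix of them in which those contentions are at most $1/2$, and let $z$ be the probability that $I$ has a nonempty slot. By Lemma~\ref{lem:slot}, a success occurs with probability at least $z/2$.

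If $|I|<C$, the cycle is heavy unless $I$ has a nonempty slot, so it is light with probability at most $z$. If $|I|=C$, some newcomer has timer at most $4jC$ throughout $I$, and sends with probability at least $4/(jC)$ per slot. Then $z\ge1-e^{-4/j}\ge4/(j+4)$. Both cases give~\eqref{eq:light}.

Let $Y_k$ count the light cycles among the first $k$. If the epoch ends in cycle $j\le k$, then $j$ is at most $Y_k+H+1$ plus the number of early cycles. Multiplying~\eqref{eq:light} by $j+4$ and summing over $j\le k$ gives:
$$
2\E[Y_k]\le\E[Y_k]+\E[H]+7.
$$
Letting $k\to\infty$, the expected number of cycles is $O(1+\E[a]/w)$. Each has $3C$ slots. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:drain}]
Each packet is a newcomer in one epoch. By Lemmas~\ref{lem:opening} and~\ref{lem:recovery}, the expected number of busy slots is $O(nw+C\,\E[B])$. By Lemma~\ref{lem:fail}, this is $O(n\sqrt C)$. \qed
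\end{proof}

\subsection{Network Analysis}

\begin{lemma}\label{lem:table}
There is a table of $n^4$ patterns with the following property. For any two waves with distinct indices and any launch times, fewer than $20\ell$ trials in each stride of the first overlap a trial of the second.
\end{lemma}
\begin{proof}
Choose the patterns independently and uniformly. Fix two indices and the second pattern, and extend both schedules periodically to all time. Number each wave's frames by integers, with frame $0$ starting at its launch. If the second wave is launched in frame $z$ of the first, its frame $i$ can meet only frames $z+i$ and $z+i+1$ of the first. Mark those two whenever frame $i$ holds a trial. The marks depend only on $z\bmod QK$.

Any $K$ consecutive frames hold at most two trials of a wave, so each group of the first wave has at most four marked frames. Its $Q$ trials are therefore marked independently, each with probability at most $4/K$. The mean is at most $20\ell/6$. By a Chernoff bound, $20\ell$ or more are marked with probability at most $2^{-20\ell}$. Finally, $n^8QK\,2^{-20\ell}<1$, since $\ell\ge2$. \qed
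\end{proof}

The table indices are distinct with probability at least $1-n^{-2}$. We regard them as drawn in advance and condition on this event. For a source $s$ and a node $v$, define:
$$
k_s(v)=\lceil\mathrm{dist}(s,v)/h\rceil,\qquad N_s(v)=T_s+Fk_s(v).
$$
Let the \defn{leader} for $v$ be a source that minimizes $N_s(v)$, and let $N^*(v)$ be the minimum. Any other source with $N_s(v)<N^*(v)+2F$ is a \defn{rival} for $v$. The first source shows that:
\begin{equation}\label{eq:nominal}
N^*(v)\le1+W+F\lceil D/h\rceil.
\end{equation}

\begin{lemma}\label{lem:rivals}
With probability $1-O(n^{-2})$, every node has fewer than $4\ell$ rivals.
\end{lemma}
\begin{proof}
Suppose $v$ has $4\ell$ rivals, and let $a=F\lfloor N^*(v)/F\rfloor$. Then no $N_s(v)$ is below $a$, and at least $4\ell$ lie in $[a,a+3F)$. For fixed $v$ and $a$, apply Lemma~\ref{lem:low}(b) to the sources in order of activation. The probability is at most $e2^{-4\ell}\le en^{-4}$. By~\eqref{eq:nominal}, there are $O(n^2)$ possible pairs $(v,a)$. \qed
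\end{proof}

Consider stride $i$ of a wave, and a node $y$ at distance $r\le h$ from $A_i$. At the start of the stride, fix a shortest path $y_0,\dots,y_r=y$ from $A_i$. Its \defn{zone} consists of $y_1,\dots,y_r$ and their in-neighbors. A trial is \defn{lucky} for $y$ if, for each $1\le a\le r$, the in-neighbors of $y_a$ that speak in phase $a$ have no tie for the smallest delay.

\begin{lemma}\label{lem:lucky}
With probability $1-O(n^{-2})$, for every wave, every stride $i<n$ and every such $y$, more than $Q/2$ trials are lucky for $y$. Moreover, suppose $r\ge1$ and a lucky trial ends by slot $W+nF$. If no other wave schedules a transmission in the zone during that trial, then $y$ receives the wave's message.
\end{lemma}
\begin{proof}
The speakers of a phase are determined before their delays are drawn. By Lemma~\ref{lem:low}(a), each phase has a tie with conditional probability at most $1/(4h)$. So each trial is lucky with conditional probability at least $3/4$. By the Azuma--Hoeffding inequality, the probability that at most $Q/2$ are lucky is at most $e^{-Q/8}$. Take a union bound over the at most $n^3$ choices.

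For the second claim, no node has yet abandoned the waves. The silent part of the trial leaves $y_1,\dots,y_r$ open. A node at distance $d$ from $A_i$ cannot speak before phase $d+1$. So $y_a$ listens through phase $a$, and its in-neighbors are silent before that phase. If $y_{a-1}$ speaks in phase $a$, the earliest transmission to reach $y_a$ is therefore alone and in an open slot. Thus $y_a$ receives it, and speaks in phase $a+1$ if $a<h$. Induction on $a$ finishes the proof. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:wave}]
Assume the events of Lemmas~\ref{lem:rivals} and~\ref{lem:lucky}. Fix $v$, let $s^*$ be its leader, and put $k=k_{s^*}(v)$. We show by induction that the leader's core satisfies $\mathrm{dist}(A_i,v)\le(k-i)h$ for $0\le i\le k$. This holds for $i=0$. By~\eqref{eq:nominal}, strides $0,\dots,k-1$ end by slot $W+nF$.

Let $i<k$, and assume $v\notin A_i$. On a shortest path from $A_i$ to $v$, let $y$ be the node $h$ steps along, or $v$ if the path is shorter. Then $\mathrm{dist}(y,v)\le(k-i-1)h$. So each node in the zone of $y$ has distance at most $(k-i)h$ to $v$.

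Suppose the wave of another source $s$ schedules a transmission in this zone, in a slot $t$ of the leader's stride $i$. Let $t$ lie in stride $j$ of that wave. A wave advances at most $h$ hops per stride, so $k_s(v)\le(j+1)+(k-i)$. Since $T_s+jF\le t<T_{s^*}+(i+1)F$, we obtain:
$$
N_s(v)\le t+(k-i+1)F<N^*(v)+2F.
$$
Hence $s$ is a rival. By Lemma~\ref{lem:table}, the rivals together overlap fewer than $4\ell\cdot20\ell=Q/2$ trials of the stride. Some lucky trial is therefore undisturbed, and $y\in A_{i+1}$. This completes the induction.

With probability $1-O(n^{-2})$, every node is thus awake by slot $W+F\lceil D/h\rceil$. Otherwise, Lemma~\ref{lem:net} with $G=W+nF$ bounds the expected remaining time by $O(n^2F)$. The expected latency is $O(W+F+FD/h)$, and $F=O(C\log^4n)$. \qed
\end{proof}

\section{Lower Bound}

Fix any wakeup algorithm, and let $\mathcal L$ be its worst-case expected latency against oblivious adversaries. Before the first success, a packet learns nothing. So the ages at which packets first transmit are independent copies of one variable $X\in\{1,2,\dots,\infty\}$, where age $1$ is the activation slot. Our arguments use only these first transmissions, which is why they cover all algorithms.

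Let $f(t)=\Pr(X\le t)$, and let $b$ be the least integer with $f(b)\ge1/2$. If there is none, then $\mathcal L=\infty$. Otherwise, activating one packet shows:
\begin{equation}\label{eq:median}
\mathcal L\ge\E[X]\ge b/2.
\end{equation}
We use random activation schedules. By averaging, some fixed schedule does at least as well.

\subsection{Tradeoff: Early Transmissions \& Chains of Collisions}

\begin{lemma}\label{lem:tie}
For some $m\le\max\{2,n/2\}$, the following holds with probability $\Omega(\min\{1,\lg n/b\})$. If $m$ packets are activated in slot $1$, the first nonempty slot is a collision and has index at most $b$.
\end{lemma}
\begin{proof}
Let $\mu_t=\Pr(X=t)$. The probability in question satisfies:
$$
\pi_m\ge\sum_{t\le b}\binom m2\mu_t^2(1-f(t))^{m-2}.
$$
Cauchy--Schwarz gives $\pi_2\ge1/(4b)$, which suffices for $n<8$.

Otherwise let $I=\lfloor\lg n\rfloor-1\ge2$. Let $[t_1,b]$ be the set of $t\le b$ with $f(t)\ge2^{-I}$, and put $r_t=\mu_t/f(t)$ there. Assign to $t$ the least $m\in\{2,4,\dots,2^I\}$ with $mf(t)\ge1$. Either $m=2$, or $f(t)<2/m\le1/2$. In both cases $(1-f(t))^{m-2}\ge1/16$. So slot $t$ contributes at least $r_t^2/64$ to its $\pi_m$.

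We are done if some $r_t>1/2$. Otherwise:
$$
4^{-\sum_tr_t}\le\prod_{t=t_1}^b(1-r_t)=\frac{f(t_1-1)}{f(b)}\le2^{1-I}.
$$
Hence $\sum_tr_t\ge I/4$, and $\sum_tr_t^2\ge I^2/(16b)$. One of the $I$ batch sizes has $\pi_m\ge I/(1024b)$. \qed
\end{proof}

\begin{lemma}\label{lem:chain}
If $2b\le C$, then $\mathcal L=\Omega\left(\min\{1,\lg n/b\}\cdot C\,g(n/b)\right)$.
\end{lemma}
\begin{proof}
Activate the batch of Lemma~\ref{lem:tie} in slot $1$. Put $y=n/b$, $\nu=4\ln(2+y)$ and $k=\lfloor y/(16\nu)\rfloor$. For $j=1,\dots,k$, activate an independent Poisson$(\nu)$ number of packets in each slot of $(jC-b,jC+b]$. Stop if more than $n/2$ of these extra packets would be needed. Their expected number is at most $n/8$, so we stop with probability at most $1/4$. If $k\ge1$, then $n\ge16$, so at most $n$ packets are used in all.

The extra packets arrive after slot $b$. Condition on the first batch colliding in its first nonempty slot $\sigma\le b$. Without stopping, the number of extra packets that first transmit in slot $\sigma+jC$ is Poisson, with mean at least $\nu f(b)\ge\nu/2$. It is below $2$ with probability at most $2e^{-\nu/4}=2/(2+y)$. Summed over $j\le k$, this is at most $1/4$.

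With conditional probability at least $1/2$, each of the slots $\sigma,\sigma+C,\dots,\sigma+kC$ is thus a collision, and the slots between them are blocked. The latency then exceeds $(k+1)C=\Omega(Cg(y))$. \qed
\end{proof}

\subsection{Large Populations}

A steady stream of activations makes the rate of first transmissions nondecreasing, whatever the algorithm does. We choose the intensity of the stream so that this rate passes quickly through the range in which successes are likely.

\begin{lemma}\label{lem:stream}
There are constants $c>0$ and $K_0\ge2$ such that, if $n\ge C^{K_0}$ and $b\le cC\kappa^2$, then $\mathcal L\ge n^{1/8}/2$.
\end{lemma}
\begin{proof}
Since $n\ge2^{K_0}$, we may assume that $n$ is large. Let $T=\lceil n^{1/4}\rceil$, so $b\le T$. For some $\nu\in[n^{1/4},n^{1/2}]$, activate an independent Poisson$(\nu)$ number of packets in each of the slots $1,\dots,T$. We ignore the limit of $n$ packets for now. The numbers of first transmissions in these slots are independent Poisson variables, with nondecreasing means $\lambda_t=\nu f(t)$.

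Let $t_0\le b$ be the first slot with $\lambda_{t_0}\ge1/C$. Let $E$ be the event that there is no first transmission before $t_0$, and that there are at least two in every slot $t_0+jC\le T$ with $j\ge0$. On $E$, every open slot in $[t_0,T]$ is a collision, so no success occurs by slot $T$.

Define the decreasing function $\psi(\lambda)=-\ln\Pr(\mathrm{Poisson}(\lambda)\ge2)$. Put $\phi(\lambda)=\lambda$ for $\lambda<1/C$, and $\phi(\lambda)=\psi(\lambda)/C$ otherwise. For $j\ge1$, the value $\psi(\lambda_{t_0+jC})$ is at most the average of $\psi(\lambda_t)$ over the $C$ slots ending at $t_0+jC$. Therefore:
\begin{equation}\label{eq:cost}
-\ln\Pr(E)=\sum_{t<t_0}\lambda_t+\sum_j\psi(\lambda_{t_0+jC})\le\psi(1/C)+\sum_{t\le T}\phi(\lambda_t).
\end{equation}

For $\lambda\le1$ we have $\psi(\lambda)\le2\ln(1/\lambda)+2$. For $\lambda\ge1$ we have $\psi(\lambda)=O(\lambda e^{-\lambda})$. It follows that:
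$$
\int_0^\infty\phi(\lambda)\frac{d\lambda}\lambda\le\frac{1+\ln^2C+2\ln C+O(1)}C=O\left(\frac{\ln^2C}C\right).
$$
The slots $t\ge b$ have $\lambda_t\ge n^{1/4}/2$, and together contribute at most $1$ to~\eqref{eq:cost}. Now choose $\ln\nu$ uniformly from $[\frac14\ln n,\frac12\ln n]$. For each $t<b$, the mean of $\phi(\nu f(t))$ is at most $4/\ln n$ times the integral. So some $\nu$ satisfies:
$$
-\ln\Pr(E)\le2\ln C+3+O\left(\frac{b\ln^2C}{C\ln n}\right)\le\left(\frac2{K_0}+O(c)\right)\ln n+3\le\frac{\ln n}8,
$$
provided $c$ is small and $K_0$ is large.

The probability that slot $1$ has no activation, or that more than $n$ packets are needed, is $e^{-\Omega(n^{1/4})}$. Hence the schedule truncated at $n$ packets gives latency above $T$ with probability at least $n^{-1/8}/2$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
First let $n\le C^2$, so $\Lambda=O(C)$. If $2b>C$ or $b\ge\Lambda$, then~\eqref{eq:median} suffices. Otherwise, Lemma~\ref{lem:chain} gives $\mathcal L=\Omega(C)$ or $\mathcal L=\Omega(R^2g(n/\Lambda)/\Lambda)$. By Lemma~\ref{lem:balance}, both are $\Omega(\Lambda)$.

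If $C^2<n<C^{K_0}$, let the adversary use only $C^2$ packets. Since $\Lambda(C^2,C)=\Omega(C)$ and $\kappa<K_0$, the first case gives the claim.

If $n\ge C^{K_0}$, then~\eqref{eq:median} and Lemma~\ref{lem:stream} give $\mathcal L\ge\frac12\min\{cC\kappa^2,n^{1/8}\}$. For large $K_0$, this is $\Omega(C\kappa^2)$. \qed
\end{proof}

The same proof applies if simultaneous transmissions in a blocked slot restart the blockage, since the events above still exclude a success.

\subsection{Many Packets and Many Hops}

\begin{lemma}\label{lem:pair}
If $X,X'\in\{1,2,\dots,\infty\}$ are independent and identically distributed, then
$$
\E[\min\{X,X'\}]+C\Pr(X=X')\ge\sqrt C/8.
$$
\end{lemma}
\begin{proof}
Let $h=\lceil\sqrt C\rceil\le2\sqrt C$. If $\Pr(X\le h)<1/2$, the first term is at least $h/4$. Otherwise, Cauchy--Schwarz gives $\Pr(X=X')\ge1/(4h)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower2}]
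\emph{Part 1.} Activate $\lfloor n/2\rfloor$ pairs, each after the previous pair has left. By Lemma~\ref{lem:pair}, each pair uses at least $\sqrt C/8$ busy slots in expectation.

\emph{Part 2.} Take a star with $n-1\ge C^2$ leaves, and activate only leaves. They hear nothing until the center wakes, so the center acts as a single channel. Theorem~\ref{thm:lower} gives $\Omega(C)$.

Next let $k=\lfloor D/2\rfloor$. Take nodes $x_0,\dots,x_k$, and join $x_{i-1}$ to $x_i$ through two common neighbors. Activate only $x_0$. Condition on the coins of all nodes before the $i$-th pair. Until one member of the pair transmits, both see the same fixed history. Their first transmission times under that history, counted from the waking of $x_{i-1}$, are independent and identically distributed. If these times agree, there is a collision at $x_i$. By Lemma~\ref{lem:pair}, $x_i$ wakes at least $\sqrt C/8$ slots after $x_{i-1}$ in expectation. Summing gives $\Omega(D\sqrt C)$, and the worse of the two networks gives the claim.

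\emph{Part 3.} Define $b$ from the algorithm's distribution, as above. By Lemma~\ref{lem:stream}, either $b=\Omega(C\kappa^2)$, or the star has expected latency at least $(n-1)^{1/8}/2$. For large $K_1$, the latter exceeds $DC\kappa^2$. In the former case, activate one end of a path of length $D$. Each node must transmit before the next can wake, so the expected latency is at least $D\,\E[X]\ge Db/2$. \qed
\end{proof}

\section{Conclusion and Future Work}

When undetected collisions consume real time, the optimal expected latency of dynamic wakeup with a known bound $n$ is $\Theta(\Lambda(n,C))$. It reaches the order of a full collision once $n\ge C^2$. The square-root law remains valid per packet when $C$ is at least a suitable multiple of $\log^2n$, and per hop up to logarithmic factors.

Three questions are left open. The first is the exact logarithmic factor for networks. The second is whether $O(n\sqrt C)$ contention resolution is possible with no relation between $n$ and $C$. The third is the exact latency when lost transmissions prolong a blockage.

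\head{Generative AI Disclosure.} This paper, including its proofs, was written by an AI system.

\end{document}
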